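# Many Birds with Two Stones: Tight Dimension-Free Oracle Complexity of Regularization Paths for Smooth Convex Finite Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated variance reduction methods minimize a regularized finite sum for one regularization weight. We determine, up to constant factors and in unrestricted dimension, how many component oracle calls are needed to solve it for all weights in $[1,2]^p$, where $p$ is a fixed number of penalties. The $n$ components are convex and $L$-smooth, and the penalties are known, convex and minimized at the origin. The solutions have norm at most $R$, and the loss at the origin is within $LR^2$ of its infimum. The output is a set of dimension-independent size whose best point for each weight has expected error at most $\epsilon$.

For one penalty and $\epsilon$ below a constant multiple of $LR^2$, the complexity is $\Theta(n+\sqrt n\,LR^2/\epsilon)$. Thus a constant number of passes gives the whole path at accuracy $LR^2/\sqrt n$, where the standard guarantees for grid search need $n^{1/4}$ passes. The upper bound holds for every such penalty, and the lower bound already holds for a multiple of any $\ell_q$-norm with $q\ne2$. We also obtain the tight order for every fixed $p$, and for strongly convex components whose condition number exceeds a constant. The case $p=2$ is critical: it carries one unavoidable logarithm, which we match by interpolating between two snapshots.

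## 1. Introduction

Consider the family of finite-sum composite problems

$$\min_{x\in\mathbb R^d}\Big\{F_\lambda(x)\triangleq f(x)+\sum_{k=1}^p\lambda_kh_k(x)\Big\},\qquad f=\frac1n\sum_{i=1}^nf_i,\qquad \lambda\in\Lambda=[1,2]^p. \tag{1}$$

Each $f_i$ is $L$-smooth and $\sigma$-strongly convex, where $\sigma=0$ is the non-strongly convex (non-SC) case. The convex penalties $h_k$ may be non-smooth. Their scale is arbitrary, so $\Lambda$ represents any range in which each weight varies by a factor of two. Wider ranges are unions of such boxes.

For one fixed $\lambda$, the problem is well understood. A line of work including SVRG (Johnson & Zhang, 2013) and Katyusha (Allen-Zhu, 2018) led to the non-SC bound $\mathcal O(n\log\log n+\sqrt{nLR^2/\epsilon})$ (Song et al., 2020), where $R$ bounds the norm of a solution. The lower bound of Woodworth & Srebro (2016) is $\Omega(n+\sqrt{nLR^2/\epsilon})$. The difference is an overhead in full-gradient snapshots. Liu et al. (2022) proposed to remove it with two snapshots per epoch and a compensated estimator, and applied this approach to $\ell_1$ and graph-guided fused Lasso penalties. Their work motivates ours, although our proofs do not use its convergence claims.

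In these applications the right weight is rarely known, so one computes a path of models and chooses among them afterwards. Let $\Delta$ bound $f(0)-\inf f$, and put

$$N=(\Delta/\epsilon)^{p/2},\qquad \kappa=\min\{LR^2/\epsilon,\ L/\sigma\}.$$

About $N$ models suffice to cover $\Lambda$. Running an accelerated method for each costs about $N(n+\sqrt{n\kappa})$ calls. For large $n$ the snapshot term $Nn$ dominates, by a factor that is now polynomial.

*Table 1.* Component calls for the whole path when $\sigma=0$, $\Delta=LR^2$ and $\kappa=LR^2/\epsilon<n$. The first two rows multiply standard single-problem guarantees by the grid size, ignoring logarithms and the cost of finding the grid. The lower bound assumes that $\kappa$ exceeds a constant.

| Method | $p=1$ | $p=2$ | $p\ge3$ |
|---|---|---|---|
| Grid, accelerated variance reduction | $n\sqrt\kappa$ | $n\kappa$ | $n\kappa^{p/2}$ |
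| Grid, SGD with one shared snapshot | $n+\kappa^{5/2}$ | $n+\kappa^3$ | $n+\kappa^{p/2+2}$ |
| **This paper, upper and lower bound** | $n+\sqrt n\,\kappa$ | $n+\kappa^2\log(2n/\kappa)$ | $n+\kappa^{p/2+1}$ |

**Motivations:** (**I**) Can a path be computed at much less than one pass per model, with no regularity assumption on the map from weights to solutions?

(**II**) Neighboring problems are almost identical. Can warm starts make the path nearly as cheap as one solution?

(**III**) The fused Lasso naturally has two weights. How does the answer depend on the number of weights?

**Our Main Contributions:** Fix $p$, and suppose that Assumptions 2.1 and 2.2 hold and that $\kappa$ and $\Delta/\epsilon$ exceed a constant. We prove that the dimension-free complexity of computing a path in the sense of Definition 2.3 is $\Theta\big(n+N\,W_p(n,\kappa)\big)$, where the work per model is

$$W_p(n,\kappa)=\begin{cases}\sqrt{n\kappa},& p=1\text{ or }\kappa\ge n,\\ \kappa\log(2n/\kappa),&p=2,\ \kappa<n,\\ \kappa,&p\ge3,\ \kappa<n.\end{cases}\tag{2}$$

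The upper bound is attained by an algorithm based on Multilevel Interpolation of Double snApshotS (MIDAS). It answers (I) positively whenever $\kappa\ll n$ and $N$ is large.

The lower bound holds for randomized algorithms without any span assumption and, for $n\ge2$, even with component proximal oracles. It answers (II) negatively: when $\kappa\ge n$, each of the $N$ models costs $\sqrt{n\kappa}$ calls on average. Formula (2) answers (III).

## 2. Related Work

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\mathcal B=\{x:\|x\|\le R\}$, $H=(h_1,\dots,h_p)$ and $F_\lambda^*=\min F_\lambda$. Hidden constants depend only on $p$.

**Assumption 2.1** (Loss). Each $f_i$ is $L$-smooth and $\sigma$-strongly convex with $\sigma\ge0$, and $f(0)-\inf f\le\Delta\le LR^2$.

**Assumption 2.2** (Penalties). Each $h_k$ is closed and convex with $h_k\ge0=h_k(0)$. For every $\lambda\in\Lambda$, $F_\lambda$ has a minimizer $x_\lambda\in\mathcal B$.

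If $f$ has a minimizer in $\mathcal B$, one can always take $\Delta=LR^2$.

**Definition 2.3** (Path and oracle). An *$\epsilon$-path* is a random finite set $\mathcal P$ such that
$$\mathbb E\big[\min_{x\in\mathcal P}F_\lambda(x)\big]-F_\lambda^*\le\epsilon\quad\text{for every }\lambda\in\Lambda .$$
An algorithm knows $H,L,\sigma,R,\Delta,\epsilon$. A *first-order call* returns $(f_i(x),\nabla f_i(x))$. A *proximal call* returns $\arg\min_y\{f_i(y)+\|y-x\|^2/(2\eta)\}$ for a chosen $\eta>0$. Only these calls are counted. The size of $\mathcal P$ must be bounded independently of the dimension, which rules out returning a net of $\mathcal B$.

### 2.1. Regularization Paths

Warm-started grid search is the usual method in practice (Friedman et al., 2010). For one weight, Giesen et al. (2012), Mairal & Yu (2012) and Ndiaye et al. (2019) bound the number of models by $\mathcal O(\epsilon^{-1/2})$ in various settings. Definition 2.3 is the in-expectation version of the set-valued definition in Ndiaye et al. (2019).

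Liu & Grigas (2023) bound the total work of second-order path methods. Dong et al. (2025) share stochastic gradients across weights through a basis expansion. Their rates concern smooth, strongly convex objectives with differentiable or analytic paths. We know of no published matching bounds for (1).

### 2.2. Variance Reduction and Lower Bounds

Inexact snapshots were studied by Babanezhad et al. (2015), and recursive gradient estimators by Nguyen et al. (2017) and Fang et al. (2018). Estimating a parameter-dependent mean by interpolation and sampled corrections is the multilevel method of Heinrich & Sindambiwe (1999), where a critical case with logarithmic factors also appears. We use that idea at points that are themselves unknown minimizers.

Our lower bounds use random rotations, as do Woodworth & Srebro (2016). Matrix-vector lower bounds are known for several eigenvectors (Simchowitz et al., 2018) and for one linear system (Dereziński et al., 2026; Shamir, 2026). Peng et al. (2026) spread a weak signal over many components to obtain nonconvex lower bounds.

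## 3. An Optimal Variance Reduction Algorithm for the Path

In this section we assume $\Delta/\epsilon=4^J$ for an integer $J\ge1$ and reach accuracy $(2p+2)\epsilon$. The general case follows by decreasing $\epsilon$ by a constant factor. Put $\mu=L/\kappa=\max\{\sigma,\epsilon/R^2\}$.

### 3.1. Main Ideas of MIDAS

A uniform grid in $\lambda$ is inadequate because $H(x_\lambda)$ can jump. We instead use the parametrization of Minty (1962), which is also related to the polytope approximation of Dudley (1974).

**Definition 3.1** (Surrogate problems). For $\theta\in\mathbb R^p$ and $x\in\mathcal B$, let
$$\psi_\theta(x)=\max_{\lambda\in\Lambda}\Big\{\langle\lambda,H(x)\rangle-\frac\Delta2\|\lambda-\theta\|^2\Big\}+\frac{\epsilon}{2R^2}\|x\|^2,$$
and let $\psi_\theta=+\infty$ outside $\mathcal B$. The function $G_\theta=f+\psi_\theta$ is $\mu$-strongly convex. Denote its minimizer by $\bar x_\theta$ and its gap by $\mathcal G_\theta(x)=G_\theta(x)-G_\theta(\bar x_\theta)$.

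We index a grid by the torus $\mathbb T=(\mathbb Z/2^J\mathbb Z)^p$, which has $N$ points, through
$$\theta(z)_k=4\cdot2^{-J}\operatorname{dist}(z_k,2^J\mathbb Z)\in[0,2].$$
A subscript $z$ stands for $\theta(z)$. For an integer vector $u$,
$$\Delta\|\theta(z+u)-\theta(z)\|^2\le16\epsilon\|u\|^2. \tag{3}$$

Neighboring solutions can be far apart, but their component gradients are close in mean square. MIDAS therefore refines the grid from coarse to fine. It computes exact snapshots on coarse grids and interpolates them on fine grids.

### 3.2. Double Snapshots in the Outer Loop

Encode the tangent plane of $f_i$ at $y$ by
$$\Phi_i(y)=\big(\nabla f_i(y),\ (f_i(y)-\langle\nabla f_i(y),y\rangle)/R\big),\qquad \bar\Phi=\frac1n\sum_i\Phi_i .$$
A *snapshot* is a pair $(y,g)$ in which $g$ estimates $\bar\Phi(y)$. The last coordinate is needed only for Corollary 3.8.

When $\kappa<n$, let $\ell$ be the largest integer with $\kappa4^\ell<n$. For $0\le l\le\ell$, set
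$$\tau_l=\tfrac14\,2^{(l-\ell)/2}\ \ (p=1),\qquad \tau_l=\tfrac1{\ell+1}\ \ (p=2),\qquad \tau_l=\tfrac14\,2^{-l/2}\ \ (p\ge3).$$
In each case $\sum_l\tau_l\le1$. All sampled indices below are fresh, independent and uniform.

**Definition 3.2** (Compensated double-snapshot estimator at level $l$). Given snapshots $(y^\pm,g^\pm)$ and a point $y$, let
$$\zeta_i=\Phi_i(y)-\tfrac12\big(\Phi_i(y^-)+\Phi_i(y^+)\big),\qquad B=L^2\big(\|y-y^-\|^2+\|y-y^+\|^2\big).$$
Draw $b_0=\lceil\kappa4^l\rceil$ pilot indices, and let $\hat\beta$ be the pilot mean of $\|\zeta_i\|^2$ plus $4B/b_0$. Draw $b=1+\lfloor18p\hat\beta/(\tau_l\mu\epsilon)\rfloor$ further indices $i_j$, and return
$$g=\underbrace{\tfrac12(g^-+g^+)}_{\text{interpolation}}+\underbrace{\tfrac1b\textstyle\sum_{j=1}^b\zeta_{i_j}}_{\text{compensation}} .$$

### 3.3. Stochastic Updates in the Inner Loop

The routine $\mathrm{Solve}(\theta,y,g,\alpha)$, with $0<\alpha\le1/2$, reduces the gap by the factor $\alpha$, up to the snapshot error. If $\kappa\ge n$, it runs Katyusha from $y$ (Lemma A.2).

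If $\kappa<n$, it runs one proximal SVRG epoch (Xiao & Zhang, 2014) with the given snapshot. Let $g_\nabla$ be the first $d$ coordinates of $g$. Starting from $x_0=y$, with $\eta=\alpha/(64L)$ and $m=\lceil512\kappa/\alpha^2\rceil$, it computes
$$v_j=\nabla f_{i_j}(x_j)-\nabla f_{i_j}(y)+g_\nabla,\qquad x_{j+1}=\arg\min_x\Big\{\psi_\theta(x)+\langle v_j,x\rangle+\frac{\|x-x_j\|^2}{2\eta}\Big\},$$
and returns $\frac1m\sum_{j=1}^mx_j$.

**Algorithm 1** MIDAS for Problem (1)

1. Draw $z_0\in\mathbb T$ uniformly. Set $\Gamma=\{z_0\}$ and $(y_{z_0},g_{z_0})=(0,\bar\Phi(0))$.
2. For each level $l=J-1,\dots,0$ and each $k=1,\dots,p$, perform the following stage.
   - Let $\Gamma'=\Gamma\cup(\Gamma+2^le_k)$, where $e_k$ is the $k$-th unit vector.
   - For $z\in\Gamma'$, let $z^\pm=z$ if $z\in\Gamma$, and $z^\pm=z\pm2^le_k$ otherwise. Let $(y^\pm,g^\pm)$ be the snapshots stored at $z^\pm$ before this stage.
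   - For $z\in\Gamma'$, set $y_z=\mathrm{Solve}\big(\theta(z),y^-,g^-,(3/4)^l/48\big)$.
   - Set $g_z=\bar\Phi(y_z)$ if $\kappa4^l\ge n$, and use Definition 3.2 otherwise.
   - Replace $\Gamma$ by $\Gamma'$.
3. Output $\mathcal P=\{y_z:z\in\mathbb T\}$.

Before stage $(l,k)$, the set $\Gamma$ is invariant under translation by $2^{l+1}e_k$. Hence both parents $z^\pm$ belong to $\Gamma$.

### 3.4. Optimal Convergence Guarantees

All statements here use Assumptions 2.1 and 2.2. The proofs are in Appendix B.

#### 3.4.1. Core Lemmas

**Lemma 3.3** (Surrogates). For all $x,\theta,u$,
$$\mathcal G_{\theta+u}(x)\le2\mathcal G_\theta(x)+\Delta\|u\|^2. \tag{4}$$
For every $\lambda\in\Lambda$ there is $z\in\mathbb T$ such that $F_\lambda(x)-F_\lambda^*\le\mathcal G_z(x)+(2p+1)\epsilon$ for all $x$.

**Lemma 3.4** (One solve). The output $y'$ of $\mathrm{Solve}(\theta,y,g,\alpha)$ satisfies
$$\mathbb E\,\mathcal G_\theta(y')\le\alpha\,\mathcal G_\theta(y)+3\|g-\bar\Phi(y)\|^2/\mu .$$

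**Lemma 3.5** (One stage). Conditionally on $z_0$, after any stage at level $l$, every $z\in\Gamma$ satisfies
$$\mathbb E\,\mathcal G_z(y_z)\le3^l\epsilon,\qquad \mathbb E\|g_z-\bar\Phi(y_z)\|^2\le\mu\epsilon/6 .$$

**Lemma 3.6** (Summable compensation). There are deterministic $c_l\ge0$ with $\sum_lc_l=\mathcal O(1)$ such that every use of Definition 3.2 at level $l$ has $\mathbb E\hat\beta\le c_l4^lL\epsilon$. Here nodes are identified by their offset from $z_0$, and the expectation includes $z_0$.

*Remark 1.* Lemma 3.6 is where the second snapshot matters. With one parent, the argument only gives $c_l=\mathcal O(1)$ at each level, which would square the logarithm for $p=2$.

#### 3.4.2. Optimal Complexity Results

**Theorem 3.7.** Suppose that Assumptions 2.1 and 2.2 hold and $0<\epsilon\le\Delta$. Run with a constant fraction of $\epsilon$, MIDAS returns an $\epsilon$-path of size $\mathcal O(N)$. It makes $\mathcal O(n+NW_p(n,\kappa))$ first-order calls in expectation.

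In the non-SC case, two more logarithms buy an explicit model for every weight, with a simultaneous guarantee.

**Corollary 3.8.** Suppose also that $\sigma=0$, and let $\nu\in(0,1)$. With $\mathcal O\big((n+NW_p)\log^2(2N/\nu)\big)$ expected first-order calls, one can construct a piecewise constant map $\hat x$ such that, with probability at least $1-\nu$,
$$F_\lambda(\hat x(\lambda))-F_\lambda^*\le\epsilon\quad\text{for all }\lambda\in\Lambda .$$

### 3.5. Comparison with Existing Algorithms

- **Snapshots.** DAVIS (Liu et al., 2022) uses two exact snapshots for one problem. The two snapshots in MIDAS belong to neighboring problems and replace a pass over the data.
- **Compensation.** The compensation in DAVIS shifts the SVRG estimator. Ours is an unbiased estimate of an interpolation error.
- **Structured penalties.** Theorem 3.7 covers $h_k(x)=\|A_kx\|_1$ with no dependence on $A_k$. This concerns data access only. The proximal step for $\psi_\theta$ is a $p$-dimensional concave maximization over proximal problems for $\langle\lambda,H\rangle$ on $\mathcal B$, and we do not count its arithmetic cost.

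## 4. Matching Lower Bounds

### 4.1. Main Ideas of the Hard Instances

A known convex function converts $\lambda$ into the right-hand side of a hidden quadratic problem. As $\lambda$ varies, this right-hand side moves through many orthogonal directions.

When $\kappa$ is large compared with $n$, each component hides a linear system with about $N$ right-hand sides. A trace potential shows that one query cannot make much progress on many of them together.

Otherwise, the solution is a weak mean signal hidden in component noise at one or several spatial frequencies. Each query reveals one direction, which all frequencies must share. For $p=2$, about $\log(2n/\kappa)$ frequencies can be equally expensive, and their costs add.

### 4.2. Lower Complexity Results

**Theorem 4.1.** For every $p$ there is $C_p$ with the following property. Let $\Delta\le LR^2$ and $\min\{\kappa,\Delta/\epsilon\}\ge C_p$. Suppose that a randomized algorithm returns an $\epsilon$-path of dimension-independent size for every instance satisfying Assumptions 2.1 and 2.2. Then on some instance of sufficiently large dimension it makes
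$$\Omega\big(n+NW_p(n,\kappa)\big)$$
first-order calls in expectation. In this instance, $h_k(x)$ is a multiple of $|x_k|$. For $n\ge2$, the bound also holds for the total number of calls when proximal calls are allowed.

Call a family of nonzero seminorms *flat* if, for every $j$ and $\vartheta>0$, some member $h$ satisfies $h(x)\le\vartheta\|x\|\max_{\|u\|=1}h(u)$ on a subspace of dimension $j$.

**Corollary 4.2.** For $p=1$, Theorem 4.1 remains true when $h_1$ must be a multiple of a member of a given flat family. Flat families include the $\ell_q$-norms in growing dimension, for each $q\in[1,\infty]\setminus\{2\}$. They also include the fused Lasso penalties $\|Gx\|_1+\|x\|_1$ in growing dimension when the columns of $G$ have bounded $\ell_1$-norm, as for graphs of bounded degree.

## 5. Conclusions

Under Assumptions 2.1 and 2.2, for fixed $p$ and with $\kappa$ and $\Delta/\epsilon$ above a constant, the dimension-free oracle complexity of an $\epsilon$-path is $\Theta(n+NW_p(n,\kappa))$. Sharing snapshots saves a polynomial factor on large data sets, while no such saving over warm-started grid search is possible when $\kappa\ge n$.

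The exact order concerns the set-valued, in-expectation criterion, and we do not know which logarithms in Corollary 3.8 are necessary. Our hard losses are general smooth convex functions, so special losses may admit faster methods. The lower bound does not cover the ridge penalty.

## Appendix A: Preliminaries

For a tuple $a=(a_i)_{i\le n}$, write $\|a\|_n^2=\frac1n\sum_i\|a_i\|^2$. Let $\Phi=(\Phi_i)_{i\le n}$.

**Lemma A.1.** For $y,y'\in\mathcal B$,
$$\|\Phi_i(y)-\Phi_i(y')\|^2\le2\|\nabla f_i(y)-\nabla f_i(y')\|^2,\qquad \frac1n\sum_i\|\nabla f_i(y)-\nabla f_i(\bar x_\theta)\|^2\le2L\,\mathcal G_\theta(y).$$
In particular, $\|\Phi(y)-\Phi(\bar x_\theta)\|_n^2\le4L\,\mathcal G_\theta(y)$.

*Proof.* The tangent plane of $f_i$ at $y$ minus the one at $y'$ is nonnegative at $y$ and nonpositive at $y'$. It therefore vanishes somewhere in $\mathcal B$, so its absolute value at $0$ is at most $R\|\nabla f_i(y)-\nabla f_i(y')\|$. This gives the first inequality.

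By smoothness and convexity, the left side of the second inequality is at most $2L[f(y)-f(\bar x_\theta)-\langle\nabla f(\bar x_\theta),y-\bar x_\theta\rangle]$. The bracket is at most $\mathcal G_\theta(y)$ because $-\nabla f(\bar x_\theta)\in\partial\psi_\theta(\bar x_\theta)$. □

**Lemma A.2** (Allen-Zhu, 2018). Let the components be convex and $L$-smooth, and let the regularizer be closed and $\mu$-strongly convex. For $\alpha\le1/2$, Katyusha returns a point whose expected gap is at most $\alpha$ times the initial gap, using $\mathcal O((n+\sqrt{nL/\mu})\log(1/\alpha))$ component gradients.

When $\mu=\sigma$, we apply this after moving $\frac\sigma2\|x\|^2$ from each $f_i$ to $\psi_\theta$.

## Appendix B: Proofs for Section 3

### Proof of Lemma 3.3

Let $\chi(a)=\max_{\lambda\in\Lambda}\{\langle\lambda,a\rangle-\frac\Delta2\|\lambda\|^2\}$. This function is convex, coordinatewise nondecreasing and $(1/\Delta)$-smooth. For $x\in\mathcal B$,
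$$\hat G(x,\theta)\triangleq G_\theta(x)+\frac\Delta2\|\theta\|^2=f(x)+\frac{\epsilon\|x\|^2}{2R^2}+\chi(H(x)+\Delta\theta).$$
Thus $\hat G$ is jointly convex, and it is $\Delta$-smooth in $\theta$ wherever it is finite. Its minimum over $x$ is convex in $\theta$. Subtracting this minimum gives
$$\mathcal G_{\theta+u}(x)+\mathcal G_{\theta-u}(x)\le2\mathcal G_\theta(x)+\Delta\|u\|^2 .$$
Gaps are nonnegative, so (4) follows.

Next, $F_\lambda(x_\lambda)\le f(0)$ implies $0\le h_k(x_\lambda)\le\Delta$. Hence $\theta^\lambda=\lambda-H(x_\lambda)/\Delta$ lies in $[0,2]^p$. By definition, $F_\lambda(x)\le G_\theta(x)+\frac\Delta2\|\lambda-\theta\|^2$. Maximizing over $\mathbb R^p$ in place of $\Lambda$ gives
$$G_\theta(x_\lambda)\le f(x_\lambda)+\frac\epsilon2+\langle\theta,H(x_\lambda)\rangle+\frac{\|H(x_\lambda)\|^2}{2\Delta}.$$
Combining these with $G_\theta(x)\le\mathcal G_\theta(x)+G_\theta(x_\lambda)$ and completing the square,
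$$F_\lambda(x)-F_\lambda^*\le\mathcal G_\theta(x)+\frac\epsilon2+\frac\Delta2\|\theta-\theta^\lambda\|^2 .$$
Some $\theta(z)$ is within $2\cdot2^{-J}$ of $\theta^\lambda$ in every coordinate. For this point the last term is at most $2p\epsilon$. □

### Proof of Lemma 3.4

For $\kappa\ge n$, use Lemma A.2. Otherwise drop the subscript $\theta$ and write $v_j=\nabla f(x_j)+e+\xi_j$, where $e=g_\nabla-\nabla f(y)$. Given the past, $\xi_j$ has mean zero, and Lemma A.1 gives $\mathbb E\|\xi_j\|^2\le4L(\mathcal G(x_j)+\mathcal G(y))$.

The optimality of $x_{j+1}$, the smoothness and convexity of $f$, and $\eta\le1/(2L)$ give
$$\mathcal G(x_{j+1})\le\frac{\|x_j-\bar x\|^2-\|x_{j+1}-\bar x\|^2}{2\eta}-\frac{\|x_{j+1}-x_j\|^2}{4\eta}+\langle e+\xi_j,\bar x-x_{j+1}\rangle .$$
Young's inequality and $\mathcal G(x)\ge\frac\mu2\|x-\bar x\|^2$ yield
$$\langle e,\bar x-x_{j+1}\rangle\le\frac{\|e\|^2}\mu+\frac{\mathcal G(x_{j+1})}2,\qquad \langle\xi_j,x_j-x_{j+1}\rangle\le\eta\|\xi_j\|^2+\frac{\|x_{j+1}-x_j\|^2}{4\eta}.$$
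Also $\mathbb E\langle\xi_j,\bar x-x_j\rangle=0$. Put $A=\frac1m\sum_{j=1}^m\mathbb E\,\mathcal G(x_j)$. Summing over $j$,
$$\frac A2\le\frac{\mathcal G(y)}{\eta\mu m}+\frac{\|e\|^2}\mu+4\eta L\big(A+2\mathcal G(y)\big)\le\frac\alpha4\mathcal G(y)+\frac{\|e\|^2}\mu+\frac A{16}.$$
Rearranging and applying Jensen's inequality proves the lemma. □

### Proof of Lemma 3.5

Consider one use of Definition 3.2, and condition on everything before its pilot sample. Let $\beta=\|\zeta\|_n^2$. If $\beta=0$, there is no sampling error. Otherwise, Lemma A.1 gives $\|\zeta_i\|^2\le B$, so the pilot mean has variance at most $B\beta/b_0$.

By Chebyshev's inequality, the pilot mean is below $\beta/2$ with probability at most $4B/(b_0\beta)$. Since always $\hat\beta\ge4B/b_0$, we get $\mathbb E[\beta/\hat\beta]\le2+1$. The sampling error therefore has mean zero and second moment at most
$$\mathbb E[\beta/b]\le\tau_l\mu\epsilon/(6p).$$

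The new snapshot error is this sampling error plus the average of the parents' errors. So one stage increases the largest mean squared snapshot error by at most $\tau_l\mu\epsilon/(6p)$. There are $p$ stages per level and $\sum_l\tau_l\le1$, which proves the second claim.

For the first claim, $\psi_\theta$ is minimized at $0$, so $\mathcal G_\theta(0)\le\Delta=4^J\epsilon$. By induction, each parent in a stage at level $l$ has expected gap at most $4^{l+1}\epsilon$ for its own problem. By (3) and (4),
$$\mathbb E\,\mathcal G_z(y^\pm)\le24\cdot4^l\epsilon. \tag{5}$$
Lemma 3.4 now gives $\mathbb E\,\mathcal G_z(y_z)\le3^l\epsilon/2+\epsilon/2\le3^l\epsilon$. □

### Proof of Lemma 3.6

We use a discrete form of the square summability of second differences of Lipschitz maps (compare Dorronsoro, 1985). Let $\Psi(z)=\Phi(\bar x_z)$. For $z$ uniform on $\mathbb T$, set
$$A_{k,l}=4^{-l}\,\mathbb E\|\Psi(z+2^le_k)-\Psi(z)\|_n^2 .$$
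Lemma A.1, (3) and (4) give $A_{k,0}\le64L\epsilon$. The parallelogram law and translation invariance give
$$\mathbb E\Big\|\Psi(z)-\frac{\Psi(z-2^le_k)+\Psi(z+2^le_k)}2\Big\|_n^2=4^l(A_{k,l}-A_{k,l+1}). \tag{6}$$
In particular, these differences are nonnegative, and their sum over $l$ is at most $64L\epsilon$.

A node at a fixed offset from $z_0$ is uniform on $\mathbb T$. Suppose that the three points in $\zeta$ were the exact minimizers of their own problems. Then $\mathbb E\|\zeta\|_n^2$ would equal (6) at a new node and zero at an old node.

By Lemmas A.1 and 3.5, replacing a minimizer by the computed point changes $\Phi$ by $\mathcal O(3^lL\epsilon)$ in mean square. The only exception is the initial point, used at level $J-1$, for which the bound is $\mathcal O(4^lL\epsilon)$.

Finally, strong convexity, (5) and Lemma 3.5 give $\mathbb EB=\mathcal O(L^24^l\epsilon/\mu)$, so $\mathbb E[4B/b_0]=\mathcal O(L\epsilon)$. The lemma follows with $c_l$ equal to a constant times
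$$(3/4)^l+\mathbf 1\{l=J-1\}+\sum_{k=1}^p\frac{A_{k,l}-A_{k,l+1}}{L\epsilon}. \qquad\square$$

### Proof of Theorem 3.7

Accuracy follows from Lemma 3.3 and Lemma 3.5 at level $0$. For the cost, note that a stage at level $l$ has at most $N2^{-pl}$ nodes.

If $\kappa\ge n$, each node costs $\mathcal O((l+1)\sqrt{n\kappa})$, including its snapshot. The total is $\mathcal O(N\sqrt{n\kappa})$.

Let $\kappa<n$. The solves cost $\mathcal O\big(\sum_lN2^{-pl}\kappa(16/9)^l\big)=\mathcal O(N\kappa)$. The exact snapshots cost
$$n+\mathcal O\Big(\sum_{l>\ell}nN2^{-pl}\Big)=\mathcal O\big(n+nN(\kappa/n)^{p/2}\big)=\mathcal O(n+NW_p).$$
By Lemma 3.6, the expected cost of the remaining snapshots is
$$\mathcal O\Big(N\kappa\sum_{l\le\min\{\ell,J-1\}}2^{(2-p)l}\,(1+c_l/\tau_l)\Big).$$
For $p=1$ the sum is $\mathcal O(2^\ell)=\mathcal O(\sqrt{n/\kappa})$. For $p=2$ it is at most $(\ell+1)(1+\sum_lc_l)=\mathcal O(\log(2n/\kappa))$. For $p\ge3$ it is $\mathcal O(1)$. □

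### Proof of Corollary 3.8

Here $\mu=\epsilon/R^2$. Run $K=\mathcal O(\log(2N/\nu))$ independent copies of MIDAS. Fix $z$, let $(y^a,g^a)$ be the final snapshot of copy $a$, and put $\gamma_a=\mathcal G_z(y^a)$.

The affine function $x\mapsto\langle g^b,(x,R)\rangle$ estimates the tangent plane of $f$ at $y^b$. By Lemma 3.5, its largest error on $\mathcal B$ has second moment at most $\epsilon^2/3$. So with probability at least $0.9$, this error is at most $3\epsilon$ and $\gamma_b\le20\epsilon$.

For $b\ne a$, estimate $f(y^a)$ by $\langle g^b,(y^a,R)\rangle$ plus the mean of $\lceil160\kappa\rceil$ samples of
$$D_i=f_i(y^a)-f_i(y^b)-\langle\nabla f_i(y^b),y^a-y^b\rangle .$$
Use the exact mean if $n\le160\kappa$. Since $0\le D_i\le2R\|\nabla f_i(y^a)-\nabla f_i(y^b)\|$, Lemma A.1 bounds the sampling variance by $\epsilon(\gamma_a+\gamma_b)/10$. Thus the sampling error is at most $(\epsilon+\gamma_a+\gamma_b)/2$ with probability at least $0.9$.

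Given $y^a$, the $K-1$ estimates are independent, and each has error at most $\gamma_a/2+14\epsilon$ with probability at least $0.8$. Let $\hat f^a$ be their median. By Hoeffding's inequality and a union bound, with probability at least $1-\nu$ all medians satisfy this error bound, and every $z$ has a copy with gap at most $20\epsilon$.

For each $z$, keep the copy minimizing $\hat f^a+\psi_z(y^a)$, and call its point and estimate $y_z$ and $\hat f_z$. Its gap $\gamma$ satisfies $\gamma/2-14\epsilon\le44\epsilon$. Hence $\gamma\le116\epsilon$ and $|\hat f_z-f(y_z)|\le72\epsilon$.

Let $\hat x(\lambda)$ be the point $y_z$ minimizing $\hat f_z+\langle\lambda,H(y_z)\rangle$. By Lemma 3.3 its error is $\mathcal O(\epsilon)$ for all $\lambda$. The extra cost is $\mathcal O(K^2N\min\{n,\kappa\})=\mathcal O(K^2NW_p)$. Rescaling $\epsilon$ finishes the proof. □

## Appendix C: Proofs for Section 4

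### C.1. Normalization

Decreasing $\Delta$ by a constant factor shrinks the class and changes $N$ by a constant factor. We may therefore assume that $LR^2/\Delta$ exceeds a large constant. After rescaling variables and values, $L=8$, $\Delta=19p$, and $R$ exceeds a large constant. Set
$$\delta=40\epsilon,\qquad \bar q=(64\pi^2p\delta)^{-1/2},\qquad \mu_0=C/\kappa,$$
where $C\ge512$ is a large constant. Then $\bar q^{\,p}=\Theta(N)$.

In this appendix, $\mu=\mu_0$ if $n\mu_0\le1$, and $\mu=10^5\mu_0$ otherwise. Put $\varrho=\sqrt{\delta/\mu}$. For large $C_p$ we have $\mu\le1$ and $\bar q\ge20$. Also $\mu/64\ge\sigma$ and $\varrho^2\le320R^2/C$.

Our instances have a block $s\in\mathbb R^p$ and penalties $h_k=|s_k|$. Their components are $8$-smooth and $(\mu/64)$-strongly convex, and $f(0)-\inf f\le19p$. Their minimizers have norm $\mathcal O(1+\varrho)$, which is at most $R-1$ by the choice of constants. These properties imply Assumptions 2.1 and 2.2.

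From now on $d$ denotes the dimension of a hidden block. We let $d\to\infty$ with all other parameters fixed, including the query budget and the output size. The symbol $o(1)$ means convergence to zero in probability, uniformly over deterministic algorithms. Uniformity allows us to condition on the seed of a randomized algorithm.

**The term $n$.** Choose an index $I$ and a unit vector $u\in\mathbb R^d$ uniformly. Let
$$f_i(s,v)=\tfrac12\|(s,v)\|^2-n\langle u,v\rangle\mathbf 1\{i=I\}.$$
The gap is at least $\frac12\|v-u\|^2$. An algorithm with at most $n/20$ expected calls stops within $n/2$ calls with probability at least $0.9$. It therefore stops without querying $I$ with probability at least $0.4$. On that event its output is independent of $u$, so every output point has $\|v-u\|^2\ge1-o(1)$. The expected gap is at least $0.2-o(1)>\epsilon$. This proves the bound $\Omega(n)$.

### C.2. Converting Weights into Right-Hand Sides

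**Lemma C.1.** Let $w:\Lambda\to\mathbb R^r$ be $\frac12$-Lipschitz with $\|w\|\le1$. There is a $\frac54$-smooth, $\frac14$-strongly convex function $\phi(s,t)\ge\frac18\|(s,t)\|^2$ with $\phi(0)\le19p$ such that
$$P_\lambda(s,t)\triangleq\phi(s,t)+\tfrac12\|t\|^2+\sum_k\lambda_k|s_k|\ \ge\ P_\lambda(s^\lambda,w(\lambda))+\tfrac12\|t-w(\lambda)\|^2 \tag{7}$$
for all $\lambda\in\Lambda$ and all $(s,t)$, where $s^\lambda=5\cdot\mathbf 1-2\lambda$.

*Proof.* Let
$$Q(s,t)=\tfrac16\|s-10\cdot\mathbf 1\|^2-\tfrac5{18}\|t\|^2,\qquad y_\lambda=\big(\tfrac{25}4\mathbf 1-\tfrac32\lambda,\ \tfrac94w(\lambda)\big).$$
Let $T_\lambda$ be the tangent plane of $Q$ at $y_\lambda$. Direct substitution gives $Q(y_\lambda)>0$, $T_\lambda(0)\le100p/6+45/32\le19p$, and
$$Q(y_{\lambda'})-T_\lambda(y_{\lambda'})=\tfrac38\|\lambda-\lambda'\|^2-\tfrac{45}{32}\|w(\lambda)-w(\lambda')\|^2\ge0 .$$
Thus the convex function $\max\{0,\sup_\lambda T_\lambda\}$ has the subgradient $\nabla Q(y_\lambda)$ at $y_\lambda$.

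Let $\phi_0$ be its Moreau envelope with parameter $1$. It is convex, nonnegative and $1$-smooth, and $\phi_0(0)\le19p$. Its gradient at $y_\lambda+\nabla Q(y_\lambda)=(s^\lambda,w(\lambda))$ equals $\nabla Q(y_\lambda)$.

Set $\phi=\phi_0+\frac18\|\cdot\|^2$. Then $\nabla\phi(s^\lambda,w(\lambda))=-(\lambda,w(\lambda))$. Since $s^\lambda>0$ and $|s_k|\ge s_k$, the tangent inequality for $\phi$ gives (7). □

For an integer $q\ge1$, let $r_q=2q^p$ and
$$\omega_q(\lambda)=q^{-p/2}\big(\cos2\pi\langle j,\lambda\rangle,\ \sin2\pi\langle j,\lambda\rangle\big)_{j\in\{q+1,\dots,2q\}^p}\in\mathbb R^{r_q}.$$
This map has unit norm and is $4\pi\sqrt p\,q$-Lipschitz. For uniform $\lambda\in\Lambda$, we have $\mathbb E_\lambda[\omega_q\omega_q^T]=I/r_q$. For distinct powers of two, $\mathbb E_\lambda[\omega_q\omega_{q'}^T]=0$.

### C.3. Unexplored Directions

Let $U_i$ be independent Haar orthogonal matrices on $\mathbb R^d$. We will simulate each oracle call by one forward product $U_ic$ and one backward product $U_i^Tc'$. Let $\lambda$ be uniform on $\Lambda$ and independent of the instance and the queries. A quantity is *known* if it is a function of $\lambda$ and the products obtained so far.

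Let $\mathcal D_i$ be the span of the forward queries and backward answers for $U_i$, so that $U_i$ is known on $\mathcal D_i$. Write $\Pi$ for orthogonal projections. After removing known parts and skipping redundant queries, forward queries are unit vectors in $\mathcal D_i^\perp$, and backward queries are unit vectors in $(U_i\mathcal D_i)^\perp$.

By Haar invariance and induction, the restrictions $U_i:\mathcal D_i^\perp\to(U_i\mathcal D_i)^\perp$ are independent uniform isometries given the past. Each new answer is thus uniform on the unit sphere of a subspace of bounded codimension. This gives:

> **(F)** The projection of a new answer onto any previously known subspace of bounded dimension is $o(1)$.

Call a known, bounded vector $e$ *unexplored* for $U_i$ if $\Pi_{\mathcal D_i}e=o(1)$. For $\rho\in[0,1)$, put
$$\gamma=\sqrt{1-\rho^2},\qquad \mathcal R_i=\gamma(I-\rho U_i)^{-1}U_i=\gamma\sum_{j\ge1}\rho^{j-1}U_i^j .$$

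**Lemma C.2.** If $e$ is unexplored for $U_i$, then $\|\mathcal R_ie\|^2=\|e\|^2+o(1)$, and $\langle b,\mathcal R_ie\rangle=o(1)$ for every known bounded $b$.

*Proof.* Replace $e$ by its projection onto $\mathcal D_i^\perp$, at a cost of $o(1)$, and make it an additional forward query. By (F), $U_ie$ is nearly orthogonal to $b$ and is unexplored after this query. Repeating the argument shows, for each fixed $j$, that $U_i^je$ is nearly orthogonal to $b$ and to all earlier iterates. Now truncate the series, whose tail is uniformly small, and use $\gamma^2\sum_{j\ge1}\rho^{2j-2}=1$. □

**Lemma C.3.** Consider a random instance with a block of variables $v$ and targets $v^\lambda$. Suppose that, with probability $1-o(1)$, it satisfies Assumptions 2.1 and 2.2 and
$$F_\lambda(x)-F_\lambda^*\ge\frac\mu8\Big(\|v-v^\lambda\|^2-\frac{\varrho^2}4\Big)\quad\text{for all }x,\lambda. \tag{8}$$
Suppose also that, after any sequence of at most $T$ calls, $v^\lambda$ equals a known vector plus $\varrho(\mathcal R_ie_i(\lambda))_i$, where the $e_i(\lambda)$ are unexplored and
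$$\mathbb E_\lambda\sum_i\|e_i(\lambda)\|^2\ge\tfrac12-o(1). \tag{9}$$
Then computing an $\epsilon$-path needs more than $T/10$ expected calls on some instance.

*Proof.* Suppose otherwise, and stop the algorithm after $T$ calls. With probability at least $0.9-o(1)$, the instance has the stated properties and the algorithm has finished. This event does not depend on $\lambda$.

Write $v^\lambda=X+Y$, where $X$ is the known part. For an output point with block $v$, let $b$ be a unit vector along $v-X$. Lemma C.2 gives
$$\|v-v^\lambda\|^2\ge\|Y\|^2-\langle b,Y\rangle^2=\varrho^2\sum_i\|e_i(\lambda)\|^2-o(1).$$
This holds for all output points together, because their number is bounded. Since gaps are nonnegative and the $e_i$ are bounded, we may take expectations in (8) and (9). The expected best gap is at least $0.9\,\delta/32-o(1)$. This exceeds $\delta/40=\epsilon$ for large $d$, a contradiction. □

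### C.4. The Case $n\mu_0\le1$

Take $q=\lfloor\bar q\rfloor$, $r=r_q$ and $\rho=1-\sqrt{n\mu}$. Apply Lemma C.1 to $w=\sqrt\delta\,\omega_q$. Fix $B\in\mathbb R^{d\times r}$ with orthonormal columns. With variables $u_i,v_i\in\mathbb R^d$ and indices modulo $n$, define
$$f_i=\phi(s,\sqrt\mu\,t)+\frac\mu2\|t\|^2+\frac12\|v_i-U_iu_i\|^2+\frac12\Big\|u_{i+1}-\rho v_{i+1}-\frac\gamma{\sqrt n}Bt\Big\|^2+\frac\mu{128}\|(u,v)\|^2 .$$
These functions are nonnegative, $8$-smooth and $(\mu/64)$-strongly convex, and $f(0)\le19p$.

A first-order call needs only $U_iu_i$ and $U_i^Tv_i$. For $n\ge2$, the block $(u_i,v_i)$ separates from the other variables of $f_i$, so the same two products also determine a proximal call.

**The gap.** Let $Zt=n^{-1/2}(\mathcal R_iBt)_i$ and $v^\lambda=\varrho Z\omega_q(\lambda)$. Lemma C.2 with no queries, together with polarization, gives $Z^TZ=I+o(1)$. Assume $\|Z\|^2\le2$. For each $i$,
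$$\|v_i-U_iu_i\|^2+\Big\|u_i-\rho v_i-\frac\gamma{\sqrt n}Bt\Big\|^2\ge\frac12\big\|(I-\rho U_i)(v_i-(Zt)_i)\big\|^2\ge\frac{n\mu}2\|v_i-(Zt)_i\|^2 .$$
The left side vanishes when $v=Zt$ and $u_i=U_i^Tv_i$. Compare with this choice at $s=s^\lambda$ and $t=\varrho\omega_q(\lambda)$. By (7),
$$F_\lambda(x)-F_\lambda^*\ge\frac\mu2\|t-\varrho\omega_q(\lambda)\|^2+\frac\mu4\|v-Zt\|^2+\frac\mu{128}\|(u,v)\|^2-\frac\delta{32}.$$
This implies (8), since $\|v-v^\lambda\|^2\le2\|v-Zt\|^2+4\|t-\varrho\omega_q(\lambda)\|^2$. It also bounds $(t,u,v)$ by $\mathcal O(\varrho)$ at the minimizer. There $\|s\|^2/8\le F_\lambda^*\le19p$ as well.

**The potential.** We use a matrix version of the residual-pushing step of Andersen et al. (2006). Maintain known matrices $X_i,E_i$ with
$$\mathcal R_iB=X_i+\mathcal R_iE_i,\qquad \Pi_{\mathcal D_i}E_i=o(1),$$
starting from $X_i=0$ and $E_i=B$. A backward query needs no update, by (F). After a forward query $c$ with answer $a=U_ic$, set
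$$E_i'=E_i-(c-\rho a)c^TE_i,\qquad X_i'=X_i+\gamma\,a\,c^TE_i .$$
The identity is preserved because $\mathcal R_i(c-\rho a)=\gamma a$.

By (F), $a$ is nearly orthogonal to $\mathcal D_i$, to $c$ and to the columns of $E_i$. Hence the columns of $E_i'$ are unexplored, and
$$E_i'^TE_i'=E_i^TE_i-\gamma^2E_i^Tcc^TE_i+o(1).$$
Thus $\|E_i\|\le1+o(1)$ throughout, and each call decreases $\sum_i\|E_i\|_F^2$ by at most $\gamma^2+o(1)$. The matrices also stay deterministically bounded, since $\|E_i'\|\le2\|E_i\|$.

With $e_i(\lambda)=E_i\omega_q(\lambda)/\sqrt n$, we obtain
$$\mathbb E_\lambda\sum_i\|e_i(\lambda)\|^2=\frac1{nr}\sum_i\|E_i\|_F^2\ge1-\frac{\gamma^2T}{nr}-o(1).$$
Since $\gamma^2\le2\sqrt{n\mu}$, condition (9) holds for $T=\frac r4\sqrt{n/\mu}=\Theta(N\sqrt{n\kappa})$. Here $\kappa\ge n$, so Lemma C.3 gives $\Omega(NW_p)$.

### C.5. The Case $n\mu_0>1$

Now $n\mu\ge10^5$. Put $M=\bar q^{\,2}/\mu$ and $m_q=M/q^2$. Call $q\in\{1,2,4,\dots\}$ *admissible* if $100/\mu\le m_q\le n/100$, that is, if
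$$10\bar q/\sqrt{n\mu}\le q\le\bar q/10 .$$
The largest power of two not exceeding $\bar q/10$ is admissible.

Fix a nonempty set $\mathcal Q$ of admissible values and let $r=\sum_{q\in\mathcal Q}r_q$. Define
$$a(\lambda)=|\mathcal Q|^{-1/2}(\omega_q(\lambda))_{q\in\mathcal Q},\qquad D=\operatorname{diag}\big(m_q^{-1/2}I_{r_q}\big)_{q\in\mathcal Q},\qquad w=\varrho\mu D^{-1}a .$$
Then $\|w\|^2\le\delta\mu M\le1$, and the squared Lipschitz constant of $w$ is at most $16\pi^2p\,\delta\mu M=1/4$. So Lemma C.1 applies.

Identify $\mathcal K=(\mathbb R^r)^{n+1}$ with a subspace of $\mathbb R^d$, and number its blocks $0,\dots,n$. Let $J_ic\in\mathcal K$ have $Dc$ in block $0$, $c$ in block $i$, and zeros elsewhere. For one Haar matrix $U$, set $V_i=UJ_i$ and
$$f_i(s,t,v)=\phi(s,t)+\frac12\|V_i^Tv-t\|^2+\frac\mu2\|v\|^2 .$$
Again the components are nonnegative, $8$-smooth and $(\mu/64)$-strongly convex, and $f(0)\le19p$.

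A first-order call needs $U^Tv$ and one product $UJ_ic$. The same is true of a proximal call. Indeed, its $v$-block has the form $(v-\eta V_ic)/(1+\eta\mu)$. After this substitution, the minimization depends on $V_i$ only through $V_i^Tv$ and the known matrix $V_i^TV_i=I+D^2$.

**The gap.** Write $w=w(\lambda)$, and set
$$\tilde a=(a(\lambda),0,\dots,0),\qquad v^\lambda=\varrho U\tilde a,\qquad v^\circ=\frac1{n\mu}\sum_iV_iw,\qquad S=\frac1n\sum_iV_iV_i^T .$$
Admissibility gives
$$\|v^\circ-v^\lambda\|^2=\frac{\varrho^2}n\|D^{-1}a\|^2\le\frac{\varrho^2}{100},\qquad \|v^\circ\|^2\le1.01\varrho^2,\qquad \|S\|\le\frac2n+2\|D\|^2\le\frac\mu{40}.$$

Let $P^*=P_\lambda(s^\lambda,w)$. By (7),
$$F_\lambda(x)\ge P^*+\frac1{2n}\sum_i\|V_i^Tv-(t-w)\|^2+\frac\mu2\big(\|v-v^\circ\|^2-\|v^\circ\|^2\big).$$
On the other hand, $F_\lambda(s^\lambda,w,v^\circ)=P^*+\frac12\langle v^\circ,Sv^\circ\rangle-\frac\mu2\|v^\circ\|^2$. Therefore
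$$F_\lambda(x)-F_\lambda^*\ge\frac\mu2\big(\|v-v^\circ\|^2-0.03\varrho^2\big)\ge\frac\mu4\big(\|v-v^\lambda\|^2-0.08\varrho^2\big).$$
This implies (8), and it gives $\|v\|=\mathcal O(\varrho)$ at the minimizer. There $\|(s,t)\|^2/8\le F_\lambda^*\le19p$ as well.

**The explored subspace.** Let $\mathcal C_i\subseteq\mathbb R^r$ be the span of the vectors $c$ used in products $UJ_ic$. Put $\mathcal C=\sum_iJ_i\mathcal C_i$. Then $\sum_i\dim\mathcal C_i\le T$.

The subspace on which $U$ is known is spanned by $\mathcal C$ and the normalized backward answers. These answers are orthonormal and, by (F), nearly orthogonal to $\mathcal K$. Hence $e=\tilde a-\Pi_{\mathcal C}\tilde a$ is unexplored. Moreover, $v^\lambda$ is a known vector plus $\varrho Ue$. This is the form required by Lemma C.3, with one block and $\rho=0$.

For $y=\sum_iJ_ic_i$ with $c_i\in\mathcal C_i$, we have $\|y\|^2\ge\sum_i\|c_i\|^2$ and $\langle\tilde a,y\rangle=\sum_i\langle\Pi_{\mathcal C_i}Da,c_i\rangle$. By Cauchy–Schwarz,
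$$\|\Pi_{\mathcal C}\tilde a\|^2\le\sum_i\|\Pi_{\mathcal C_i}Da\|^2 .$$
The matrix $\mathbb E_\lambda[Daa^TD]$ is diagonal with entries $1/(|\mathcal Q|m_qr_q)$. Taking traces,
$$\mathbb E_\lambda\|e\|^2\ge1-\frac T{|\mathcal Q|\min_{q\in\mathcal Q}m_qr_q}.$$
Thus (9) holds for
$$T=|\mathcal Q|\,M\min_{q\in\mathcal Q}q^{p-2}. \tag{10}$$

### Proof of Theorem 4.1

Section C.1 gives $\Omega(n)$, and Section C.4 settles the case $n\mu_0\le1$. In the remaining case, apply Lemma C.3 with (10) and the following choices.

- **$p=1$.** We need $\Omega(\sqrt{nM})$. If $n>M$, the bound $\Omega(n)$ suffices. Otherwise let $\mathcal Q$ contain only the smallest admissible $q$. Then $q\le20\sqrt{M/n}$, so $T\ge\sqrt{nM}/20$.
- **$p=2$.** Let $\mathcal Q$ contain all admissible values. Then $M=\Theta(N\kappa)$ and $T=\Omega(M\log\min\{\bar q^{\,2},n\mu\})$. Since $M\log(n\mu)\le M\log\bar q^{\,2}+n$, we get $n+T=\Omega(N\kappa\log(n\mu))$.
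- **$p\ge3$.** Let $\mathcal Q$ contain only the largest admissible $q$. Then $q>\bar q/20$ and $T=\Omega(N\kappa)$.

Recall that $n\mu\ge\max\{10^5,2n/\kappa\}$, and that $\sqrt{n\kappa}\le\kappa$ when $\kappa\ge n$. Each case therefore gives $\Omega(n+NW_p)$. □

### Proof of Corollary 4.2

Fix a hard distribution from above in a sufficiently large dimension, and write its variables as $(s,y)$. Take a member $h$ of the flat family, scaled so that its maximum on the unit sphere is $h(u)=1$. Any subgradient of $h$ at $u$ has norm at most $1$ and inner product $1$ with $u$, so it equals $u$. Hence $h(x)\ge|\langle u,x\rangle|$.

By flatness, we can choose $h$ so that $h\le\vartheta\|\cdot\|$ on a subspace of $u^\perp$ with the dimension of $y$. Decompose $x=su+y+z$ orthogonally, with $y$ in this subspace. Use the components $f_i(s,y)+\frac12\|z\|^2$ and the penalty $h$. The new objective $F'_\lambda$ satisfies
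$$F_\lambda'(x)\ge F_\lambda(s,y)+\tfrac12\|z\|^2,\qquad \min F_\lambda'\le F_\lambda^*+2\vartheta R .$$
For small $\vartheta$, strong convexity keeps its minimizer within distance $1$ of the old one, and hence in $\mathcal B$. Gaps decrease by at most $2\vartheta R$, and each new oracle call is simulated by one old call. The expected gaps obtained above exceed $\epsilon$ by a fixed margin, so the lower bound persists for small $\vartheta$.

It remains to check flatness. For $\ell_q$ with $q<2$ and for the fused Lasso, the maximum on the unit sphere tends to infinity with the dimension. On unit vectors supported on $j$ fixed coordinates, these penalties stay bounded. For $q>2$, the maximum is $1$, while the norm tends to zero uniformly on unit vectors that are constant on each of $j$ long blocks. □
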